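# How Many Hash Functions Does It Take to Rank Sets by Overlap?

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric minwise hashing (MH-ALSH) of Shrivastava and Li has a collision probability that increases with the overlap of a query and a record, so records can be ranked by counting collisions. We determine how many hash functions any asymmetric scheme needs before this ranking is correct on all inputs. For queries of size at most $m$, records of size at most $M\ge m$, and a universe of size $D\ge (mM)^3$, the answer is
$$\Theta\left(M\cdot\min\left\{m,\ \frac{\log D}{\log\left(2\frac Mm\log D\right)}\right\}\right).$$
In our constructions the number of collisions equals the overlap exactly. Our lower bound allows arbitrary hash functions, arbitrary alphabets and collisions between disjoint sets. It assumes only that intersecting records are ranked above disjoint ones, and its proof uses a perceptron to compress the record. In comparison, MH-ALSH needs $\Omega(M^2)$ permutations however they are chosen, and a symmetric scheme whose collision count is a strictly increasing function of the overlap needs $\Omega(\sqrt D)$ hash functions.

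## 1 Introduction

In record matching and plagiarism detection, a good record is one that contains much of the query, and its length should not count against it. Minwise hashing [3] measures resemblance and therefore favors short records. Shrivastava and Li [18] removed this bias by padding queries and records differently, which makes the collision probability a strictly increasing function of the overlap. To test this property, they drew $K$ hash functions and sorted the records by their number of collisions with the query.

For small $K$, such a ranking contains errors. We ask how large $K$ must be for the errors to disappear, when minwise hashing may be replaced by any hash functions at all.

### 1.1 Set Overlap and Collision Counts

Consider the query {noodle, bar} and the record {harbor, noodle, house}, encoded as follows.

| Position | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
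| Query | noodle | noodle | noodle | bar | bar | bar |
| Record | harbor | noodle | house | harbor | noodle | house |

Every query word faces every record word once, so the number of matching positions is the overlap. This works over any vocabulary, but the length is the product of the two set sizes. We would like it to be close to the size of the record.

Formally, let $\Omega=\{1,\dots,D\}$ and $1\le m\le M\le D$. A *query* is a subset of $\Omega$ of size at most $m$, and a *record* is a subset of size at most $M$. Logarithms are in base 2.

**Definition 1.** A *scheme of length $K$* consists of functions $Q_1,\dots,Q_K$ on queries and $P_1,\dots,P_K$ on records, with values in an arbitrary alphabet. Let
$$\mathrm{Matches}(q,x)=\sum_{t=1}^K \mathbf 1\big(Q_t(q)=P_t(x)\big).$$
The scheme is

- *exact* if $\mathrm{Matches}(q,x)=|q\cap x|$ for all $q,x$;
- *ranking* if $|q\cap x|>|q\cap x'|$ implies $\mathrm{Matches}(q,x)>\mathrm{Matches}(q,x')$;
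- *separating* if this implication holds whenever $q\cap x'=\emptyset$.

Each property implies the next. With $t$ drawn uniformly, a scheme is an asymmetric hash family with collision probability $\mathrm{Matches}(q,x)/K$.

### 1.2 Shortcomings of Existing Approaches

Christiani and Pagh [4] and Ahle and Knudsen [1] improved the search exponent $\rho$ of MH-ALSH. The exponent does not determine how many hash functions a correct ranking requires.

The closest constructions store each element in several positions. The majority rule of Upfal and Wigderson [20], used with an expander, gives a separating scheme of length $O(M\log D)$. It does not rank correctly, because different common elements cause different numbers of collisions. The batmaps of Amossen and Pagh [2] and the two-dimensional cuckoo hashing of Pinkas, Schneider, Weinert and Wieder [16] count each common element once in length $O(M)$, but they are randomized and fail on some sets. We borrow from [16] the idea that one side chooses a row and the other a column.

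Symmetric codes in which two sets collide somewhere if and only if they intersect are measured by the Prague dimension of the Kneser graph. For fixed $M\ge2$ this is $\Theta(\log\log D)$ [17]. Körner and Monti [10] also studied versions in which the intersection can be recovered from the coincidences. In such codes every collision certifies an intersection. That is false for signed random projections, $L_2$ hashing and most other hash families, so a general lower bound cannot rely on it. The only general lower bounds we know come from communication complexity and are at most linear in the set sizes.

### 1.3 Our Contributions

We show that the three requirements of Definition 1 have the same cost up to a constant factor, and we determine that cost.

**Theorem 1.** *Let $1\le m\le M$ and $D\ge\max\{2,(mM)^3\}$. The minimum lengths of exact, ranking and separating schemes are all*
$$\Theta\left(M\cdot\min\left\{m,\ \frac{\log D}{\log\left(2\frac Mm\log D\right)}\right\}\right),$$
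*with absolute implied constants.*

Section 3 constructs the exact schemes. They are asymptotically shorter even than the majority scheme, which only separates. Section 4 proves the lower bound for separating schemes, and shows that the optimum is exactly $mM$ when $D$ is large enough. Section 5 compares the optimum with MH-ALSH and with symmetric hashing.

## 2 Background

### 2.1 Asymmetric Minwise Hashing

MH-ALSH pads each record with dummy elements up to size $M$. It either leaves the query alone or pads it with different dummies. Each hash function returns the first element of the padded set under a permutation. When both sides are padded and the permutation is uniform, sets with overlap $a$ collide with probability $a/(2M-a)$.

Shrivastava and Li also give a symmetric family $\mathcal H_S$, which samples one of the $D$ coordinates. A deterministic version hashes $x$ at position $t$ to $0$ if $t\in x$, and to the name of $x$ otherwise. It has length $D$ and is exact on pairs of distinct sets.

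### 2.2 Notation and Tools

A *symbol* is a pair consisting of a position and a value. We write $w(x)$ for the indicator vector of the $K$ symbols $(t,P_t(x))$, and $z(q)$ for that of the symbols $(t,Q_t(q))$. We identify these vectors with sets when convenient. Thus
$$\mathrm{Matches}(q,x)=\langle z(q),w(x)\rangle .$$
Only finitely many symbols occur, and all norms are Euclidean. Besides the theorems of Hall and Ramsey, we use two facts.

**Fact 1** (Ore [14]). *A graph with $t$ vertices, none of them isolated, has a dominating set of size at most $t/2$.*

**Fact 2** (Deza [5]). *If more than $K^2-K+1$ distinct sets of size $K$ have all their pairwise intersections of the same size, then these intersections are all the same set.*

## 3 Constructions of Exact Schemes

The example of Section 1.1 gives an exact scheme of length $mM$. At position $(\alpha,\beta)$, the query writes its $\alpha$-th element and the record writes its $\beta$-th element. Here and below, unused positions hold a blank, and the query blank differs from the record blank.

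### 3.1 Short Queries

The record side of the next scheme uses Hall's theorem in a random graph, as in the non-adaptive dictionaries of Larsen et al. [11].

**Theorem 2.** *Let $b=\lceil3\log D\rceil+3$. If $M/m\ge b^4$, there is an exact scheme of length $O(M\log D/\log(M/m))$.*

**Proof.** Take $d=\lceil 8\log D/\log(M/m)\rceil$ banks of $2M$ positions each. Note that $d\le3b\le D$. For each element $i$ and bank $j$, let $\Gamma_j(i)$ consist of $b$ independent uniform positions of that bank.

A record will write each of its elements $i$ in one position of $\Gamma_j(i)$, for every $j$. A query will write each of its elements $i$ in all of $\Gamma_j(i)$, for one $j$. Each common element then causes exactly one match. It remains to show that no set has to write two elements in the same position.

For records, Hall's condition can fail only if, in some bank, $t\le M$ elements have all their positions within a set of $t$ positions. The probability of this is at most
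$$d\sum_{t\ge1}\left(D\cdot 2M\cdot2^{-b}\right)^t\le D\sum_{t\ge1}(4D)^{-t}\le\tfrac13 .$$

For queries, call a set $I$ of size $t$, with $2\le t\le m$, *stuck* if for all $j$ and all $i\in I$, the set $\Gamma_j(i)$ meets $\Gamma_j(i')$ for another $i'\in I$. In one bank, Fact 1 then gives a subset of at most $t/2$ elements whose positions are hit by all the others. Given such a subset and its positions, each other element hits them independently with probability at most $mb^2/(4M)$. So the probability for one bank is at most
$$2^t\left(\frac{mb^2}{4M}\right)^{t/2}\le (m/M)^{t/4},$$
and for all banks it is at most $D^{-2t}$. Hence some set is stuck with probability at most $\sum_{t\ge2}D^{-t}\le\frac12$.

Fix a choice for which neither failure occurs. A query repeatedly removes an element $i$ for which some $\Gamma_j(i)$ avoids the positions of all other remaining elements, and writes $i$ there. ∎

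### 3.2 A Transversal Lemma

When $m$ is close to $M$, both codes are crowded and we need a stronger way to choose positions. The following lemma adapts Haxell's alternating-tree argument [9] from pairwise conflicts to conflicts of arbitrary size.

Each element of a finite set $S$ owns finitely many *rows*, and each row has one owner. Let $\mathrm{core}$ be a monotone operator on sets of rows such that
$$\mathrm{core}(Y)\subseteq Y,\qquad \mathrm{core}(\mathrm{core}(Y))=\mathrm{core}(Y).$$
A row $y\notin Y$ is *free for $Y$* if $y\notin\mathrm{core}(Y\cup\{y\})$. In that case the three properties give
$$\mathrm{core}(Y'\cup\{y\})=\mathrm{core}(Y')\quad\text{for all }Y'\subseteq Y.\tag{1}$$
A *selection over $I$* is a set of rows owned by elements of $I$, with at most three rows per element.

**Lemma 1.** *Suppose that for every nonempty $I\subseteq S$ and every selection $Z$ over $I$, at least half of the elements of $I$ own a row that is free for $Z$. Then one can choose one row per element of $S$ so that the chosen set has empty core.*

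**Proof.** Let $S_0\subseteq S$ be a largest subset for which such a choice exists, and suppose that $i_0\in S\setminus S_0$. For a choice $T$ for $S_0$ with empty core, and further rows $y_1,\dots,y_j$, define for $0\le l\le j$
$$C_l=\mathrm{core}(T\cup\{y_1,\dots,y_l\}),\qquad I_l=\{i_0\}\cup\{\text{owners of rows in }C_l\}.$$
Let $Z_l$ consist of $y_1,\dots,y_l$ and the rows of $T$ owned by elements of $I_l$.

Call $(T;y_1,\dots,y_j)$ a *state* if each $y_l$ has its owner in $I_{l-1}$ and is free for $Z_{l-1}$, and no element owns more than two of the $y_l$. The $y_l$ are then distinct and lie outside $T$, so there are finitely many states. Choose a state whose signature $(|C_1|,\dots,|C_j|,\infty)$ is lexicographically least.

We claim that $I_h\ne I_{h-1}$ for every $h\ge1$. Otherwise $C_h\subseteq Z_{h-1}\cup\{y_h\}$, so $C_h\subseteq\mathrm{core}(Z_{h-1}\cup\{y_h\})$, which does not contain $y_h$. Thus $y_h$ is free for $T\cup\{y_1,\dots,y_{h-1}\}$. Let $i$ be its owner. If $i=i_0$, then (1) shows that $T\cup\{y_h\}$ has empty core, contradicting the choice of $S_0$.

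If $i\neq i_0$, let $l$ be least with $i\in I_l$, so that $1\le l<h$. The element $i$ owns none of $y_1,\dots,y_l$. It therefore owns a row $r\in T\cap C_l$, and $r$ lies in no earlier $C_{l'}$. Replace $r$ by $y_h$ in $T$, and keep only $y_1,\dots,y_l$. By (1), the sets $C_{l'},I_{l'},Z_{l'}$ are unchanged for $l'<l$, while $C_l$ shrinks. This is a state with a smaller signature, which proves the claim.

It follows that $|I_j|\ge j+1$, so fewer than half of the elements of $I_j$ own two of the $y_l$. By hypothesis, one of the other elements of $I_j$ owns a row that is free for $Z_j$. Appending that row gives a state with a smaller signature, a contradiction. ∎

### 3.3 Long Queries

**Theorem 3.** *For $D\ge4$ and $m\le M\le D$, there is an exact scheme of length $O(M\log D/\log\log D)$.*

**Proof.** Let $u$ be the least integer with $u\ge12$ and $u^u\ge D$. Then $u=O(\log D/\log\log D)$. If $M<u$, the scheme of length $mM$ suffices, so assume $M\ge u$. Put
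$$n=48^2,\qquad R=9u,\qquad N=nRM.$$
We use $n$ banks of $N$ positions each, indexed by pairs $(e,f)\in[48]^2$. The length is $nN=O(uM)$.

Each element $i$ has a $u\times u$ grid of *tokens* $(i,r,c)$, and owns the $u$ rows of this grid. Each token receives one independent uniform position in every bank. A set of tokens is *$j$-tangled* if each of its tokens shares at least $j$ of its positions with other tokens of the set. Unions of $j$-tangled sets are $j$-tangled. We will show that the following holds with probability greater than $1/2$.

> (∗) For every set of $M$ elements, one can choose one row per element so that the chosen tokens contain no nonempty 48-tangled set.

The same then holds for columns, so some outcome satisfies both statements. Smaller sets of elements inherit them.

*The scheme.* A record chooses rows as in (∗). It repeatedly removes a token that shares fewer than 48 positions with the other remaining tokens. For some $e$, none of this token's positions in the banks $(e,\cdot)$ is shared with those tokens. The record writes the name of the token in these 48 positions. No position is written twice. A query does the same with columns and the banks $(\cdot,f)$.

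For a common element, the record's row and the query's column contain exactly one common token. Both sides write that token in exactly one common bank. Hence the scheme is exact, and it remains to prove (∗).

*Step 1: removing large tangles.* Fix a collection of at most $3uM$ tokens. In a 24-tangled set of $v$ tokens, at least $12v$ of the $nv$ random positions repeat an earlier one. So the collection contains such a set with probability at most
$$\binom{3uM}{v}\binom{nv}{12v}\left(\frac vN\right)^{12v}\le\left(\frac{RM}{v}\right)^{v}\left(\frac{nv}{N}\right)^{12v}=\left(\frac v{RM}\right)^{11v}.$$
For $M\le v\le 3uM=RM/3$, the quantity $(v/RM)^v$ is decreasing in $v$, and is at most both $R^{-M}$ and $3^{-v}$.

Call a selection *heavy* if its tokens contain a 24-tangled set of size at least $M$. Summing over $v$, a fixed selection over $M$ elements is heavy with probability at most $R^{-10M}$. There are at most $R^{3t}$ selections over $t$ given elements, and disjoint selections are independent. So the probability that some $M$-set has $\lceil u/6\rceil$ pairwise disjoint heavy selections is at most
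$$D^MR^{-7Mu/6}\le R^{-Mu/6}<\tfrac14 .$$

Suppose this does not happen. Given an $M$-set $S$, discard the rows of a maximal family of disjoint heavy selections over $S$. Every element keeps more than $u/2$ rows, and no selection of kept rows is heavy.

*Step 2: most rows are free.* Let $\mathrm{core}(Y)$ be the set of rows of $Y$ that meet the largest 48-tangled set of tokens of $Y$. This operator has the properties required in Section 3.2.

Fix a selection $Z$ over at most $M$ elements. Condition on its positions, and suppose that it is not heavy. Its largest 24-tangled set $U$ then has fewer than $M$ tokens. If a row $y\notin Z$ is not free for $Z$, one of the following occurs.

1. Some token of $Z$ shares at least 24 positions with tokens of $y$.
2. Some token of $y$ shares at least 48 positions with tokens of $U$ and other tokens of $y$.

Indeed, take a 48-tangled set of tokens of $Z\cup\{y\}$ that meets $y$. If the first event fails, its part in $Z$ is 24-tangled and so lies in $U$. This gives the second event.

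Since $M\ge u$, the two events have total probability at most
$$3uM\left(\frac{nu}{N}\right)^{24}+u\left(\frac{2nM}{N}\right)^{48}\le R^{-22}+R^{-23}\le R^{-21}.$$
Given $Z$, different rows outside $Z$ are free independently.

Now consider the event that for some $I$ of size $t\le M$ and some non-heavy selection $Z$ over $I$, at least $ut/8$ rows of $I$ outside $Z$ are not free for $Z$. Its probability is at most
$$\sum_{t\ge1}D^tR^{3t}2^{ut}R^{-21ut/8}\le\sum_{t\ge1}R^{-5ut/8}<\tfrac14,$$
where we used $D\le R^u$ and $R^32^u\le R^u$.

*Step 3: choosing the rows.* Suppose neither bad event occurs. Fix an $M$-set $S$, a nonempty $I\subseteq S$, and a selection $Z$ of kept rows over $I$. An element with no kept row free for $Z$ has more than $u/2-3\ge u/4$ non-free rows outside $Z$. There are thus fewer than $|I|/2$ such elements. Lemma 1, applied to the kept rows, gives (∗). ∎

The upper bound of Theorem 1 follows. The first term of the minimum comes from the scheme of length $mM$. For the second term, use Theorem 2 when $M/m\ge b^4$. Otherwise $\log(2\frac Mm\log D)=O(\log\log D)$, and Theorem 3 applies. The cases $D<4$ are trivial.

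## 4 A Lower Bound for Arbitrary Hash Functions

Fix a separating scheme of length $K$, and put
$$s=\frac KM,\qquad H=\left\lceil\frac{2^{11}K}{m}\right\rceil+1 .$$
Note that $H\ge2$ and $s\le K/m\le H/2^{11}$.

**Theorem 4.** *There are absolute constants $c>0$ and $D_0$ such that, if $D\ge\max\{D_0,(mM)^3\}$ and $K\le mM/2^{11}$, then $K\log H\ge cM\log D$.*

This gives the lower bound of Theorem 1. That bound is immediate if $D<D_0$, if $K>mM/2^{11}$, or if $K>M\log D$. In the remaining case, $\log H=O(\log(2\frac Mm\log D))$.

We prove Theorem 4 by describing records with too few bits. We cannot simply write down their hash values, since one value may determine the whole record. Instead, we turn the query codes into linear membership tests of small norm. A decoder applies these tests to an approximation of $w(x)$ and improves the approximation whenever it errs.

### 4.1 Linear Tests

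Split the positions into at most $H^3$ *groups*, each of size at most $\lceil m/H^2\rceil$. Let $\ell=\lceil10s\rceil$. A *window* is a union of fewer than $\ell$ groups, possibly none. The number of windows is at most $(H^3+1)^{\ell-1}\le H^{40s}$. Windows play the role of the sampled cells in cell-sampling arguments [19, 15, 11].

Call an entry of a vector *large* if it exceeds $1/H$.

**Lemma 2.** *For every window $W$, the universe can be partitioned into at most $\log D$ layers and a remainder of fewer than $2KmM$ elements, as follows. Each layer $G$ has a list $\Lambda$ of at most $H^7$ symbols, and each $i\in G$ has a vector $b_i$ and a number $\theta_i$, such that:*

*(a) $\|b_i\|^2\le H$.*

*(b) The large entries of $b_i$ at symbols that have their position in $W$ and are not in $\Lambda$ sum to at most $1/16$.*

*(c) For every record $x$, every $i\in G\cap x$ and every $j\in G\setminus x$,*
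$$\langle b_i,w(x)\rangle-\theta_i\ \ge\ \langle b_j,w(x)\rangle-\theta_j+\tfrac12 .$$

**Proof.** It suffices to show that every $U\subseteq\Omega$ with $|U|\ge2KmM$ contains a layer of size at least $|U|/2$. We then remove that layer and repeat.

Let $q=\{i_1,\dots,i_m\}$, where the $i_l$ are independent and uniform in $U$. Let $\theta(q)$ be the largest number of matches between $q$ and a record disjoint from it. Define
$$\nu=\mathbb E\,z(q),\quad \nu_i=\mathbb E[z(q)\mid i_1=i],\quad b_i=\nu_i-\nu,\quad \theta_i=\mathbb E[\theta(q)\mid i_1=i].$$

If $i\in x$, separation gives $\langle\nu_i,w(x)\rangle-\theta_i\ge1$. If $j\notin x$, then given $i_1=j$, the query meets $x$ with probability at most $mM/|U|$. Hence $\langle\nu_j,w(x)\rangle-\theta_j\le KmM/|U|\le\frac12$. This proves (c) throughout $U$.

Let a superscript $t$ denote restriction to the symbols at position $t$. The random vectors $b^t_{i_1},\dots,b^t_{i_m}$ are the projections of $z^t(q)-\nu^t$ onto the mutually orthogonal spaces of mean-zero functions of one coordinate. Since $\|z^t(q)\|=1$, Bessel's inequality gives
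$$\mathbb E_{i\in U}\|b_i^t\|^2\le 1/m.\tag{2}$$
Summing over $t$ and using Markov's inequality, (a) fails for at most a quarter of $U$. We finish by showing that the sum in (b) has mean at most $1/64$, so that (b) also fails for at most a quarter of $U$.

*Case $m>H^2$.* Take $\Lambda=\emptyset$. We have $|W|\le20sm/H^2$, and a large entry is at most $H$ times its square. By (2), the mean is at most $H|W|/m\le20s/H<1/64$.

*Case $m\le H^2$.* Groups are single positions, so $|W|<10s\le H$. Let $\Lambda$ consist of the symbols $\sigma$ with position in $W$ and $\nu(\sigma)>(mH)^{-2}$. Then $|\Lambda|\le|W|m^2H^2\le H^7$.

Fix $t\in W$. For a symbol $\sigma\notin\Lambda$ at position $t$, the set $B_\sigma=\{i\in U:\nu_i(\sigma)>1/H\}$ has density at most $H\nu(\sigma)$ in $U$. Put $B_\sigma=\emptyset$ for $\sigma\in\Lambda$. Let $X$ count the indices $l$ with $i_l\in B_{(t,Q_t(q))}$. Since $b_i\le\nu_i$, position $t$ contributes to the mean at most
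$$\Pr\big[i_1\in B_{(t,Q_t(q))}\big]=\mathbb E X/m .$$
Now $X\le1+\binom X2$, and summing over the symbols $\sigma\notin\Lambda$ at position $t$ gives
$$\mathbb E\binom X2\le\sum_\sigma m^2H^2\nu(\sigma)^2\le\sum_\sigma\nu(\sigma)\le1 .$$
The mean is therefore at most $2|W|/m\le20s/m<1/64$, because $s\le m/2^{11}$. ∎

By (a), each of $b_i$ and $-b_i$ has at most $H^3$ large entries. A decoder that knows $b_i$ can thus be told one of the corresponding symbols in $O(\log H)$ bits.

### 4.2 A Perceptron That Reveals Positions

Fix a record $x$. The decoder knows the scheme and all the objects of Lemma 2. It maintains a set of *revealed* positions, where it knows the symbols of $x$, and a vector $y$ supported on the symbols at unrevealed positions. Initially nothing is revealed and $y=0$.

Let $w^\circ$ be the part of $w(x)$ at unrevealed positions. The decoder's approximation of $w(x)$ is
$$\hat w=(w(x)-w^\circ)+y .$$
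Put $\alpha=1/(4H)$ and $\delta=\alpha/H$. There are two operations.

**Reveal.** The decoder learns a symbol of $w^\circ$, marks its position as revealed, and sets $y$ to zero at all symbols of that position.

**Update with a vector $v$.** The decoder adds $\alpha v$ to $y$ at the unrevealed positions. Then, while some symbol has $y(\sigma)>\delta$, it asks whether the first such symbol belongs to $w(x)$. If so, it reveals that symbol. If not, it sets $y(\sigma)=0$.

Between operations, every entry of $y$ is at most $\delta$. An update is *legal* if

- $\|v\|^2\le H$;
- $\langle v,w^\circ-y\rangle\ge\frac14$;
- the large entries of $v$ at symbols of $w^\circ$ sum to at most $\frac1{16}$.

The next lemma is a variant of the perceptron mistake bound [13]. Revealing a position as soon as its correct symbol gains a little weight makes the number of updates very small.

**Lemma 3.** *Any sequence of reveals and legal updates contains at most $M/64$ updates, and at most $16H^2K$ questions are answered "no".*

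**Proof.** Let $\Phi=\|y\|^2-2\langle y,w^\circ\rangle$, which is initially zero. Adding $\alpha v$ changes $\Phi$ by at most $-\alpha/2+\alpha^2H=-\alpha/4$. A "no" decreases $\Phi$ by at least $\delta^2$.

Revealing a symbol $\sigma$ increases $\Phi$ by at most $2y(\sigma)$. Outside an update this is at most $2\delta$. During an update it is at most $2\delta+2\alpha v(\sigma)$, which is at most $4\delta$ unless $v(\sigma)$ is large. By legality, large entries contribute at most an additional $\alpha/8$ per update.

After $F$ updates, $F'$ negative answers and $r$ revealed positions, we therefore have
$$-2\delta(K-r)\le\Phi\le-\frac{\alpha F}{8}-\delta^2F'+4\delta r .$$
Hence $\alpha F/8+\delta^2F'\le4\delta K$. This gives $F\le32K/H\le m/64\le M/64$ and $F'\le16H^2K$. ∎

### 4.3 Describing a Record

We now describe a record by the corrections the decoder needs, in the spirit of sample compression [12, 7].

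**Proof of Theorem 4.** If $H^{40s}\ge D^{1/3}$, we are done. Otherwise, since $2KmM\le D^{2/3}/2$, at least $D/2$ elements lie in the remainder of no window. Let $x$ be any set of $M$ such elements.

The description has $M$ rounds, and in each the decoder outputs a new element of $x$. Every instruction starts with a constant-length tag stating its type.

At the start of a round, the encoder privately picks an element $i\in x$ that has not been output, and sets $W=\emptyset$. Using the vector $b_i$ that belongs to the current window $W$, it looks for a large entry at a symbol of $w^\circ$ whose position is outside $W$. If it finds one, it adds that position's group to $W$ and repeats. It stops when it has found $\ell$ symbols or when there is none to find.

*Long rounds.* Suppose $\ell$ symbols were found. The encoder names $i$, and then specifies these symbols in order, using $O(\log H)$ bits each. The decoder can follow the successive windows, so it knows each relevant vector $b_i$. It reveals the $\ell$ symbols, which lie at distinct new positions, and outputs $i$. There are at most $K/\ell\le M/10$ long rounds.

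*Short rounds.* Otherwise the search ended at a window $W$. The encoder names $W$ and the layer $G$ containing $i$, using $O(s\log H+\log\log D)$ bits. It does not name $i$. It then reveals every symbol of $w^\circ$ in the list $\Lambda$ of $G$, using $O(\log H)$ bits each.

By Lemma 2(b) and the stopping rule, the large entries of $b_i$ at symbols of $w^\circ$ now sum to at most $1/16$. This remains true as $w^\circ$ shrinks. The decoder gives each $j\in G$ the score $\langle b_j,\hat w\rangle-\theta_j$, and the following steps are repeated.

1. If $\langle b_i,w^\circ-y\rangle\ge\frac14$, the encoder names $i$. The decoder performs the legal update with $b_i$ and outputs $i$, and the round ends.

2. Otherwise, let $j$ be the element of $G$ with the highest score among those not yet output, with ties broken by order. The decoder can compute $j$. If $j\in x$, the encoder says so, the decoder outputs $j$, and the round ends.

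3. Otherwise $j\notin x$, and its score is at least that of $i$. Since $w(x)-\hat w=w^\circ-y$, Lemma 2(c) gives
$$\langle -b_j,w^\circ-y\rangle\ge\tfrac12-\langle b_i,w^\circ-y\rangle>\tfrac14 .$$
If $-b_j$ has a large entry at a symbol of $w^\circ$, the encoder reveals that symbol with $O(\log H)$ bits. If it has none, the update with $-b_j$ is legal, and the encoder orders it with $O(1)$ bits. The process returns to step 1.

Each pass through step 3 reveals a position or makes a legal update, so the round ends by Lemma 3.

*Length of the description.* An element is named only in a long round or together with an update. So at most $M/10+M/64\le M/8$ elements are named. The reveal instructions cost $O(K\log H)$ bits in total.

The answers to the questions asked during updates are stored separately. By Lemma 3, after padding with zeros they form a binary string of length $17H^2K$ with at most $K$ ones. There are at most $(17eH^2)^K$ such strings, so the answers also cost $O(K\log H)$ bits.

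Adding the windows, layers and tags, the description has at most
$$\frac M8\log D+O(K\log H+M\log\log D)$$
bits, and it determines $x$. There are at least $(D/2M)^M$ choices of $x$, and $M\le D^{1/3}$. Therefore
$$M\left(\tfrac23\log D-1\right)\le\frac M8\log D+O(K\log H+M\log\log D).$$
For $D\ge D_0$, this gives $K\log H\ge cM\log D$. ∎

### 4.4 Very Large Universes

Over a large enough universe, the scheme of Section 1.1 cannot be shortened by even one position. The proof is a Ramsey argument in the style of Yao [21].

**Theorem 5.** *For fixed $m\le M$ and all sufficiently large $D$, every separating scheme has length at least $mM$.*

**Proof.** Suppose $K<mM$, and consider queries and records of full size. Color each $2M$-subset of $\Omega$ by the truth values of all equalities between hash values of its subsets, which we identify by their ranks within it. The number of colors is bounded independently of $D$. Take a large homogeneous set and discard its last $2M$ elements. On the remaining set $Y$, each equality depends only on the relative order of the elements of the two sets involved.

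In particular, moving the $\beta$-th element of a record within $Y$ without changing its rank either always changes $P_t$ or never does. In the first case call $\beta$ *essential* for $P_t$. Define essential ranks for $Q_t$ in the same way.

Given $(\alpha,\beta)\in[m]\times[M]$, choose well-spaced $q,x\subseteq Y$ whose only common element is the $\alpha$-th of $q$ and the $\beta$-th of $x$. Moving it slightly in $x$ gives a record $x'$ disjoint from $q$. By separation, some $t$ has $Q_t(q)=P_t(x)\ne P_t(x')$. So $\beta$ is essential for $P_t$.

Moving the common element in both sets preserves the collision, so $\alpha$ is essential for $Q_t$. Slightly moving any other single element also preserves the collision, so no other rank is essential for $P_t$ or $Q_t$. Thus $t$ determines $(\alpha,\beta)$, which contradicts $K<mM$. ∎

## 5 Theoretical Comparisons

We first compare the optimum with MH-ALSH. The following bound is essentially Dushnik's bound for families of permutations [6], and we include the short argument.

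**Theorem 6.** *Let $D\ge(mM)^3$. If MH-ALSH with some $K$ permutations is separating, then $K>(M+m-2)^2/4$.*

**Proof.** Suppose not, and let $h=\lceil\sqrt K\rceil$. Restrict the permutations to $\Omega$. Since $D\ge K+h$, there are $h$ elements that are first in no permutation. One of them, $i$, precedes the other $h-1$ in at most $K/h$ permutations.

Let $Y$ consist of those $h-1$ elements and the first elements of these permutations. Then $|Y|<2\sqrt K\le M+m-2$, and in every permutation some element of $Y$ precedes $i$. Choose $q$ and $x$ with $q\cap x=\{i\}$ and $Y\subseteq q\cup x$. They intersect but never collide. ∎

**Corollary 1.** *Let $D=M^C$ for a fixed integer $C\ge6$. MH-ALSH needs $\Omega(M^2)$ hash functions to rank correctly. The optimum is $\Theta(M\log M/\log\log M)$ when $m=M$, and $\Theta(M)$ when $m\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

Next we ask whether asymmetry is needed to make the collision probability a function of the overlap. For sets of size two, four asymmetric hash functions suffice in any universe. The symmetric family $\mathcal H_S$ uses $D$ coordinates, and a polynomial dependence on $D$ cannot be avoided.

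**Theorem 7.** *Suppose $P_t=Q_t$ for all $t$. Suppose also that two-element sets have $g_1$ matches whenever they share exactly one element, and $g_0<g_1$ matches whenever they are disjoint. Then $K>\sqrt D-2$.*

**Proof.** It suffices to refute $D-1>K(K+4)$ for $D\geq4$. We have $g_1<K$, since otherwise all pairs would have the same code and $g_0=K$. By Fact 2, for each $i$ the $D-1$ sets $w(\{i,j\})$ have a common pairwise intersection $\kappa_i$ of size $g_1$.

Since $\kappa_i\cup\kappa_j\subseteq w(\{i,j\})$, the set $C=\bigcup_i\kappa_i$ has at most one symbol per position, so $|C|\le K$. A symbol outside $C$ cannot occur in the codes of two intersecting pairs, so it occurs for at most $D/2$ pairs.

Greedily choose disjoint pairs whose codes share no symbol outside $C$. Each choice excludes at most $2D+KD/2$ pairs, so we obtain at least $(D-1)/(K+4)>K$ pairs. Their codes, restricted to $C$, have pairwise inner products $g_0$ and squared norms at least $g_1>g_0$. Their Gram matrix is therefore positive definite, which is impossible for more than $K$ vectors in dimension at most $K$. ∎

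## 6 Conclusion and Future Work

We determined, up to a constant factor, the number of asymmetric hash functions needed to rank sparse sets by overlap without error. Counting the overlap exactly costs only a constant factor more than placing intersecting records above disjoint ones. For polynomial universes, the optimum is smaller than what MH-ALSH requires by a factor of almost $M$.

These results concern the size of the hash family and do not improve the search exponent $\rho$. The schemes of Theorems 2 and 3 are non-explicit. The latter also has large constants, and we have not shown that its codes can be computed in polynomial time.

**Future work:** Algorithmic versions of Haxell's theorem [8] may give an efficient encoder for Theorem 3. Our lower bound leaves open the case of dense sets, and the case where one only needs to distinguish overlap at least $S_0$ from overlap at most $cS_0$ for large $S_0$. Shrivastava and Li also raised the question of three-way overlap, for which we do not know the optimal length.
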